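# For deterministic first-order methods, the maximum of a fixed number of quadratics is harder than a smooth function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations of $f_1,\dots,f_m$ and of their gradients a deterministic method needs, in high dimension, to come near an $\varepsilon$-critical point of $\max_i f_i$. For a single function with Lipschitz gradient and Hessian, $O(\varepsilon^{-7/4})$ evaluations suffice. We prove that for every $\delta>0$ there is a fixed $m$ for which $\varepsilon^{-2+\delta}$ evaluations are necessary, even if all the $f_i$ are quadratic with bounded coefficients. The exponent 2 is attained by the classical linearization method. It follows that the minimax problem has no cheap deterministic reformulation with uniformly Lipschitz gradient and Hessian. Under a uniform linear independence assumption, the same quadratic problems can be solved with $O(\varepsilon^{-7/4}\log(1/\varepsilon))$ evaluations.

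*Key words:* Minimax problems, nondifferentiable optimization, oracle complexity, exact penalty functions, quadratically constrained quadratic programming.

## 1. Introduction

The finite minimax problem is

$$\min_{x\in\mathbb R^n}\phi(x),\qquad \phi(x):=\max_{1\le i\le m}f_i(x),\tag{1}$$

where the $f_i$ are smooth. Di Pillo, Grippo and Lucidi [1] showed that, when a level set is compact and the active gradients are affinely independent on it, (1) can be replaced by the minimization of a continuously differentiable function. Their aim was to make fast smooth methods available for minimax problems. This raises the question of whether the equivalence extends to the cost of solution. Is the maximum of a few very smooth functions as easy to minimize locally as one such function?

For one function the cost is known. If the gradient is Lipschitz, the number of evaluations needed to reduce its norm to $\varepsilon$ has order $\varepsilon^{-2}$ [2]. If the Hessian is also Lipschitz, deterministic first-order methods need only $O(\varepsilon^{-7/4})$ evaluations [4, 5], and this is optimal [6]. For a quadratic that is bounded below, the order is $\varepsilon^{-1}$ up to a logarithm [3].

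For problem (1), the linearization (prox-linear) method needs $O(\varepsilon^{-2})$ evaluations [7, 8]. The lower bound of [2] does not show that this is necessary for very smooth $f_i$, since it uses a function whose Hessian varies rapidly. The closest work is [9], which establishes an $\varepsilon^{-2}$ barrier despite higher-order smoothness for composite and constrained problems, with a general convex term reached through a proximal or projection oracle. Lower bounds for general nonconvex–concave problems are given in [10]. To our knowledge, no bound exceeding the smooth ones was known when $m$ is fixed and all the $f_i$ are visible to the method.

We prove such a bound for deterministic methods, with quadratic $f_i$ and with $n$ polynomial in $1/\varepsilon$. Let $L$ bound the Hessians, let $\Delta$ bound the initial gap, and put $K=L\Delta/\varepsilon^2$. For $m$ larger than an absolute constant, every such method needs at least

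$$c^m K^{\,1-e^{-cm}}$$

evaluations, where $c>0$ is an absolute constant. With $m$ of order $\log\log K$, it needs $K$ evaluations up to logarithmic factors. A bound $\varepsilon^{-2+\delta}$, with $m$ depending only on $\delta$, holds even when the level set and all coefficients are bounded. Hessian–vector products do not help. On the other hand, the exponent $7/4$ can be reached for these bounded problems under a uniform version of the independence assumption of [1].

The construction uses a clock and two registers. The clock can pass from time $a$ to time $a+1$ only if the registers hold two secret points. The force that leads to the second point acts only after a smaller copy of the whole mechanism has run to its end. All copies of one size share their clock and registers. Hence $m$ grows with the number of sizes, while the number of steps is a product over the sizes.

Several ideas are borrowed. Hidden descending paths go back to [11, 12], and paths on which a position can be verified to [13]. Nested copies of a path are used for smooth functions of a fixed number of variables in [14]; see also [15]. The resisting oracle comes from [16]. The new task is to realize such a mechanism with constant Hessians, through a bounded number of multipliers, when every evaluation returns full gradients.

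Section 2 fixes the model. In Section 3 we construct an auxiliary function, and in Section 4 we locate its almost stationary points. Section 5 converts it into a maximum of quadratics, and Section 6 proves the lower bounds. Section 7 treats regular problems.

## 2. Problem formulation and assumptions

Let

$$\partial\phi(x):=\operatorname{conv}\{\nabla f_i(x): f_i(x)=\phi(x)\}.$$

A point is *$\varepsilon$-critical* if $\partial\phi(x)$ contains a vector of norm at most $\varepsilon$. It is *nearly $\varepsilon$-critical* if it is within distance $\varepsilon/L$ of such a point. A starting point $x_0$ is part of the problem.

**Assumption 1.** The $f_i$ are polynomials of degree at most two with $\|\nabla^2f_i\|\le L$. Moreover $\phi(x)\to\infty$ as $\|x\|\to\infty$, and $\phi(x_0)-\min\phi\le\Delta$.

A problem satisfying Assumption 1 is *normalized* if $L=1$, the set $\mathscr E:=\{x:\phi(x)\le\phi(x_0)\}$ lies in the unit ball, and $|f_i|\le1$, $\|\nabla f_i\|\le1$ on that ball.

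The next assumption is used only in Section 7. By compactness, a problem satisfying Assumption 1 and the independence assumption of [1] on $\mathscr E$ satisfies it for some $\tilde\mu$.

**Assumption 2.** There is a known $\tilde\mu>0$ with the following property. For $x\in\mathscr E$ and $I:=\{i:f_i(x)\ge\phi(x)-\tilde\mu\}$,

$$\Big\|\sum_{i\in I}\lambda_i\,(\nabla f_i(x),-1)\Big\|\ge\tilde\mu\|\lambda\|\qquad\text{for all }\lambda\in\mathbb R^I.$$

A *query* at $x$ returns all the values $f_i(x)$ and gradients $\nabla f_i(x)$. The products of all the Hessians with a vector are differences of two answers.

A *method* knows $n,m,L,\Delta,\varepsilon$ and $x_0$. It generates points $x_0,x_1,\dots$, each an arbitrary deterministic function of the answers at the preceding ones. Its *cost* is the number of points up to and including the first nearly $\varepsilon$-critical one. Under Assumption 1, the linearization method has cost $O(1+K)$, with a constant independent of $n$ and $m$ [8].

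## 3. A hierarchical function

Fix integers $\ell\ge100$ and $k\ge1$, and put $d:=4\ell$. In Sections 3–5 and in Propositions 6.1 and 6.2, implied constants depend only on $\ell$.

Fix $C^\infty$ functions $\chi,g:\mathbb R\to[0,1]$ as follows. The function $\chi$ equals 1 on $[-\frac13,\frac13]$, vanishes outside $(-\frac23,\frac23)$, and satisfies $\sum_{a\in\mathbb Z}\chi(t-a)^2=1$. The function $g$ equals 1 on $[\frac13,\frac23]$ and vanishes outside $(0,1)$. Choose $\kappa\in(0,1]$ such that

$$\kappa\big(2\|(\chi^2)'\|_\infty+3\|(g^2)'\|_\infty\big)\le\tfrac18 .\tag{2}$$

Given $D_k=D$, define the scales of the *levels* $j=k,\dots,0$ by

$$N_j:=\lfloor D_j^{1/\ell}\rfloor,\qquad D_{j-1}:=\frac{\kappa D_j}{16N_j},\qquad s_j:=D_j^{1/2}N_j^{20},\qquad S_j:=s_jN_j^2 .$$

We suppose that $D_0\ge D_*$, where $D_*$ depends only on $\ell$ and is large enough for the estimates below. Then

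$$N_j/N_{j-1}=\Theta(N_j^{1/\ell}),\qquad N_{j-1}\le N_j/2,\qquad j\le\log_2N_j,\qquad D_j^{1/2}\ge N_j^{50}.$$

When the level is clear we write $N$ for $N_j$. Complex spaces are regarded as real Euclidean spaces.

**Clock and registers.** Let $\mathbb A:=\{e^{\mathrm i\vartheta}:|\vartheta|\le\pi/6\}$. Each level $j\ge1$ has a variable

$$v_j=(\tau,y^0,y^1)\in\mathbb A\times\mathbb A^d\times\mathbb A^d .$$

The clock $\tau=\exp(\mathrm i\frac\pi3(\frac tN-\frac12))$ represents a time $t\in[0,N]$. A tangent direction $\dot v_j$ is *admissible* if its angular velocities are at most 2 in absolute value and it does not point out of the arcs. A dot denotes differentiation along such a direction.

For $p,y\in\mathbb A^d$, let $\vartheta_i$ be the angle from $p_i$ to $y_i$, and put

$$b(p,y):=\prod_{i=1}^d\cos^{N^2}\vartheta_i,\qquad \gamma(p,y):=\frac1d\sum_{i=1}^d\operatorname{Re}(\bar p_iy_i)\in[\tfrac12,1].$$

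*Moving $y$ towards $p$* means taking the admissible direction $\dot\vartheta_i=-\sin\vartheta_i$. For $\beta=b^2$ we have $1-\beta\le N^2\sum_i\sin^2\vartheta_i$. Hence, along this direction,

$$\dot\beta\ge2\beta(1-\beta),\qquad \dot\gamma\ge\frac{1-\beta}{dN^2}.\tag{3}$$

**The vector $\Phi$.** Let $\varphi(y)$ be the complex vector with entries

$$\prod_{i=1}^d\Big[2^{-N^2}\binom{N^2}{l_i}\Big]^{1/2}y_i^{\,l_i}\,\bar y_i^{\,N^2-l_i},\qquad l\in\{0,\dots,N^2\}^d .$$

By the binomial theorem, $\varphi(p)^*\varphi(y)=b(p,y)$.

The vector $\Phi=\Phi(v_j)$ consists of a first block $1\in\mathbb R$ and three chains of blocks issuing from it. One chain is $\tau,\tau^2,\dots,\tau^{N^2}$. For each register $y\in\{y^0,y^1\}$, a chain builds $\varphi(y)$ in $dN^2$ steps and then continues with $\tau^l\varphi(y)$, $1\le l\le N^2$. Each of the first $dN^2$ steps multiplies every entry by $y_i$ or $\bar y_i$, for one index $i$. The first step also introduces the binomial weights.

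Thus each block $e\ne0$ is obtained from its predecessor $e^-$ by a map $J_e(v_j)$. This map is real-linear in $v_j$, and it is an isometry when the coordinates of $v_j$ have modulus one. For $z$ in the space of $\Phi$ and $\sigma\in\mathbb R$, define

$$Mz:=\big(z_0,\ (z_e-J_e(v_j)z_{e^-})_{e\neq0}\big),$$

$$Q(v_j,z,\sigma):=(z_0-\sigma)^2+\sum_{e\ne0}\big(\|z_e\|^2+\|z_{e^-}\|^2-2\langle z_e,J_e(v_j)z_{e^-}\rangle\big).$$

The function $Q$ is affine in $v_j$. On the arcs it equals $\|Mz-\sigma e_0\|^2$, where $e_0$ is the unit vector of the first block. At level 0 there is a single real block, so that $\Phi=M=1$.

**Nodes.** Consider the tree with root at level $k$ in which a node $\nu$ of level $j\ge1$ has children $\nu a$, $0\le a<N$. Such a node has *secrets* $p_1,\dots,p_N\in\mathbb A^d$. Writing $y^a$ for $y^{a\bmod2}$, put

$$b_a:=b(p_a,y^a),\qquad \beta_a:=b_a^2,\qquad\gamma_a:=\gamma(p_a,y^a),\qquad b_0=\beta_0=\gamma_0:=1 .$$

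The node also has the vectors in the following table. Each has an index and a profile $\psi(t)$.

| vector | index | profile |
|---|---|---|
| $u^\circ$ | $0$ | $(1-t/2N)^{1/2}$ on $[0,N]$, cut off smoothly outside $[-1,N+1]$ |
| $u_a$ | $0\le a\le N$ | $(1+t/N)^{1/2}\chi(t-a)$ |
| $u_a^+$ | $0\le a<N$ | $g(t-a)$ |
| $u_a^-$ | $1\le a\le N$ | $g(t-a+1)$ |

Extend $\psi$ with period $6N$, and write its Fourier sum of order $N^2$ as $\operatorname{Re}\sum_{l=0}^{N^2}\hat\psi_l\tau^l$. For an index $a\ge1$, the *model vector* has blocks $\overline{\hat\psi_l}\,\varphi(p_a)$ in the positions of $\tau^l\varphi(y^a)$, and zeros elsewhere. For index 0 it has the entries $\overline{\hat\psi_l}$ in the positions of $\tau^l$.

For the moment the secrets are arbitrary. We require only that *each vector of a node be within $N^{-35}$ of its model vector*.

Let $U_\nu z:=(\langle u_a^+,z\rangle)_{0\le a<N}$, and define

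$$R_\nu(v,z):=\langle u^\circ,z\rangle^2+\sum_{a=0}^N\langle u_a,z\rangle^2+\frac\kappa N\Big[\sum_{a=0}^{N-1}\big(\langle u_a^+,z\rangle^2+\gamma_a\langle u_{a+1}^-,z\rangle^2\big)+\gamma_\nu\langle u_N,z\rangle^2\Big].$$

Here $\gamma_\nu:=0$ for the root. If $\nu=\nu'a$, then $\gamma_\nu$ is the function $\gamma_{a+1}$ of the parent $\nu'$, which depends on $v_{j+1}$. For a node of level 0 we put $u_N:=1$ and keep only the last term.

**Proposition 3.1.** *On the arcs, and along admissible directions, the following hold.*

(i) $M\Phi=e_0$, $\|\Phi\|=O(N)$, $\|M^{-1}\|=O(N^2)$, $\|\dot M\|=O(1)$ *and* $\|\dot\Phi\|=O(N^3)$.

(ii) *A vector $u$ with index $a$ and profile $\psi$ satisfies $\|u\|=O(1)$ and*
$$\langle u,\Phi\rangle=\psi b_a+O(N^{-32}),\qquad\langle u,\dot\Phi\rangle=(\psi b_a)^{\cdot}+O(N^{-32}).$$

(iii) $\|U_\nu\|=O(N^{-1/2})$, $\|U_\nu\Phi\|\le1+N^{-30}$, $0\le R_\nu(v,z)=O(N\|z\|^2)$ *and* $R_\nu(v,\Phi)\le4$.

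**Proof.** There are $O(N^2)$ blocks, each obtained by $O(N^2)$ isometries, and each block has at most three successors. This gives (i), the bound on $M^{-1}$ following by forward substitution.

The derivatives of each order of the profiles are bounded uniformly in $N$. Hence $\hat\psi_l=O((N/l)^{45})$, and the Fourier sum approximates $\psi$ in $C^1$ within $O(N^{-40})$. The product of a model vector with $\Phi$ is this sum times $b_a$. Model vectors have norm $O(1)$ by Parseval's identity. Now (ii) follows from (i).

For real numbers $\xi_a$, the function $\sum_a\xi_ag(t-a)\varphi(p_a)$ has mean square at most $\|\xi\|^2/(6N)$ over a period, since its terms have disjoint supports. Apply Parseval's identity to the even indices, the odd indices and the index 0 separately. This gives the first bound in (iii) for the model vectors, and hence for the actual ones. The other bounds follow from (ii). □

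**The function $F$.** Level $j$ has a variable $w^{(j)}$ in a Euclidean space of large dimension. Each node of that level has an isometric embedding of the space of $\Phi$ into it, and these embeddings have mutually orthogonal ranges. Let $w_\nu$ be the coordinates of $w^{(j)}$ in the range belonging to $\nu$, and let $w_\perp^{(j)}$ be the component orthogonal to all the ranges.

Put $z_\nu:=w_\nu/s_j$, and define the *input* and the *output* of a node by

$$\sigma_{\rm root}:=1,\qquad\sigma_{\nu a}:=\langle u_a^+,z_\nu\rangle,\qquad o_\nu:=\langle u_N,z_\nu\rangle .$$

Finally, let

$$F(v,w):=\sum_{j=0}^k\Big(\|w_\perp^{(j)}\|^2+\sum_{\nu\text{ of level }j}\big[s_j^2Q(v_j,z_\nu,\sigma_\nu)-D_jR_\nu(v,z_\nu)\big]\Big).\tag{4}$$

A superscript $(j)$ collects the quantities belonging to the nodes of level $j$.

## 4. Stationary points of $F$

We call $(v,w)$ *almost stationary* if $v$ lies on the arcs, $\|w^{(j)}\|\le S_j$ for all $j$, and the following two conditions hold.

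(a) $\nabla_wF+(\mu_jw^{(j)})_j=h$, where $\|h\|\le1$, $\mu_j\ge0$, and $\mu_j=0$ if $\|w^{(j)}\|<S_j$.

(b) $\langle\nabla_{v_j}F,\dot v_j\rangle\ge-S_j\|\dot v_j\|$ for every $j\ge1$ and every admissible $\dot v_j$.

Throughout this section $(v,w)$ is such a point. Define

$$r_\nu:=s_j(Mz_\nu-\sigma_\nu e_0),\qquad \tilde z_\nu:=z_\nu-\sigma_\nu\Phi=s_j^{-1}M^{-1}r_\nu,\qquad\Pi_\nu:=s_j\langle r_\nu,e_0\rangle .$$

We include $w_\perp^{(j)}$ in $r^{(j)}$. Then $F=\|r\|^2-R$, where $R$ is the sum of the terms $D_jR_\nu$. Also

$$(\sigma_{\nu a})_a=\sigma_\nu U_\nu\Phi+U_\nu\tilde z_\nu .\tag{5}$$

**Proposition 4.1.** *For every level $j$ we have:*

(i) $\|\sigma^{(j)}\|\le1+1/N$, $\ \|r^{(j)}\|\le D_j^{1/2}N^{-12}$, $\ \|\tilde z^{(j)}\|\le N^{-29}$ *and* $\mu_j=0$;

(ii) $\|\Pi^{(j)}\|\le D_j\,(8\|\sigma^{(j)}\|+N^{-26})$.

*Moreover $F(v,w)\ge-10D$.*

**Proof.** We prove (i) by downward induction. The bound on $\sigma^{(k)}$ is trivial. Assume the bound on $\sigma^{(j)}$, and let $\hat r:=(r^{(i)})_{i\le j}$.

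Let $w^*$ agree with $w$ above level $j$ and have zero residuals on the levels $i\le j$. By (5) and Proposition 3.1(iii), its inputs have norm at most 2 on each of these levels. Hence $\|w^{*(i)}\|=O(s_iN_i)<S_i$ for $i\le j$.

Put $\varsigma_i:=s_i\|\sigma^{(i)}-\sigma^{*(i)}\|$. Then $\varsigma_j=0$. Since $s_{i-1}\le s_i/4$, identity (5) gives

$$\varsigma_{i-1}\le\tfrac12\varsigma_i+O(N^2)\|\hat r\| .$$

Therefore $\|w^{(i)}-w^{*(i)}\|=O(N^3)\|\hat r\|$ for each $i\le j$. Since $j\le\log_2N$, we get $\|w-w^*\|\le N^4\|\hat r\|$.

The gradient of $R$ with respect to $w^{(i)}$ has norm $O(D_iN_iS_i/s_i^2)=O(D_i^{1/2}N_i^{-17})$, and these bounds grow geometrically with $i$. Take the product of (a) with $w-w^*$. The terms containing the $\mu_i$ are nonnegative, so

$$2\|\hat r\|^2\le O(D_j^{1/2}N^{-17})\,N^4\|\hat r\| .$$

This proves the bound on $r^{(j)}$. It follows that $\|\tilde z^{(j)}\|=O(N^{-30})$ and $\|w^{(j)}\|=O(s_jN)<S_j$, so $\mu_j=0$. Finally, (5) gives

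$$\|\sigma^{(j-1)}\|\le(1+N^{-30})\|\sigma^{(j)}\|+N^{-29}\le1+1/N_{j-1}.\tag{6}$$

To prove (ii), differentiate $F$ by moving $z_\nu$ in the direction $\Phi$. Using $M\Phi=e_0$ and (a), we find

$$\Pi_\nu=\sum_a\langle u_a^+,\Phi\rangle\Pi_{\nu a}+D_jR_\nu[z_\nu,\Phi]+\tfrac12s_j\langle h_\nu,\Phi\rangle,$$

where $R_\nu[\cdot,\cdot]$ is the bilinear form of $R_\nu(v,\cdot)$. The sum is absent at level 0. Since $s_j\|\Phi\|=O(D_jN^{-29})$, Proposition 3.1 and (i) yield

$$\|\Pi^{(j)}\|\le2\|\Pi^{(j-1)}\|+D_j\big(4\|\sigma^{(j)}\|+O(N^{-27})\big).$$

Now (ii) follows by upward induction from (6), $D_{j-1}\le D_j/N$ and $D_{j-1}N_{j-1}^{-26}=O(D_jN^{-26.5})$.

By (i), the $R_\nu$ of each level sum to at most 5. Hence $F\ge-5\sum_jD_j\ge-10D$. □

We say that level $j$ is *concentrated at $\nu$* if $|\sigma_\nu-1|\le1/N$ and the vector of the other inputs of that level has norm at most $N^{-20}$.

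Suppose that this holds with $j\ge1$. Choose $a\in\{0,\dots,N-1\}$ with $t\in[a,a+1]$, and abbreviate $g=g(t-a)$ and $\chi_a=\chi(t-a)$. For $\theta\in[-1,1]$, define the following function of $v_j$:

$$H:=1-\frac t{2N}+\Big(1+\frac tN\Big)\big[\chi_a^2\beta_a+(1+\eta)\chi_{a+1}^2\beta_{a+1}\big]+\frac{\kappa g^2}N\Big[\Big(1+\frac\theta2\Big)\beta_a+\gamma_a\beta_{a+1}\Big].$$

Here $\eta:=\kappa\gamma_\nu/N$ if $a+1=N$, and $\eta:=0$ otherwise. Put also

$$\omega:=\frac{\kappa D_{j-1}\,o_{\nu a}^2}{N_{j-1}D_j\,\sigma_\nu^2}.$$

**Proposition 4.2.** *In this situation:*

(i) $\sigma_{\nu a}=\sigma_\nu gb_a+O(N^{-29})$, *and the other inputs of level $j-1$ have norm at most $3N^{-20}$;*

(ii) *there is $\theta\in[-1,1]$ such that every admissible direction $\dot v_j$ satisfies*
$$\dot H+\omega\dot\gamma_{a+1}\le N^{-17}.\tag{7}$$

**Proof.** Part (i) follows from (5) and Propositions 3.1 and 4.1(i). Combining it with Proposition 4.1(ii) and $8D_{j-1}=\kappa D_j/(2N)$, we obtain $\theta\in[-1,1]$ such that

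$$\Pi_{\nu a}=\frac{\theta\kappa D_j}{2N}\,\sigma_\nu gb_a+O(D_jN^{-20}).\tag{8}$$

Move $v_j$ along $\dot v_j$. At the same time put $\dot z_{\nu'}:=\sigma_{\nu'}\dot\Phi$ for every node $\nu'$ of level $j$, and keep all other variables fixed. By (a) and (b),

$$\dot F\ge-O(S_j+s_jN^3)\ge-O(D_jN^{-27}).$$

Four groups of terms of $F$ change.

*Residuals of level $j$.* Since $\dot M\Phi+M\dot\Phi=0$, we have $\dot r_{\nu'}=\dot MM^{-1}r_{\nu'}$. The contribution is $O(N^2\|r^{(j)}\|^2)=O(D_jN^{-22})$.

*Residuals of level $j-1$.* The contribution is

$$-2\sum_{\nu',a'}\Pi_{\nu'a'}\,\sigma_{\nu'}\langle u_{a'}^+,\dot\Phi\rangle,$$

where $u_{a'}^+$ belongs to $\nu'$. Since $\|\Pi^{(j-1)}\|=O(D_j/N)$, the terms with $\nu'\ne\nu$ total $O(D_jN^{-18})$. By Proposition 3.1(ii), so do the terms with $\nu'=\nu$ and $a'\ne a$. By (8) and $(gb_a)^\cdot=O(N^2)$, the remaining term is

$$-D_j\sigma_\nu^2\,\frac{\theta\kappa}{2N}\,(g^2\beta_a)^\cdot+O(D_jN^{-18}).$$

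*The terms $R_{\nu'}$ of level $j$.* The nodes $\nu'\ne\nu$ contribute $O(D_jN^{-35})$. For the node $\nu$, replacing $z_\nu$ by $\sigma_\nu\Phi$ and applying Proposition 3.1(ii) causes an error $O(D_jN^{-25})$. What remains is $-D_j\sigma_\nu^2$ times the derivative of $H$ with $\theta=0$.

*The terms $R_{\nu'}$ of level $j-1$.* These change only through the factors $\gamma_{\nu'}$. The node $\nu a$ contributes $-D_j\sigma_\nu^2\,\omega\dot\gamma_{a+1}$. By (i), the squared outputs of the other nodes total $O(N^{-40}+N_{j-1}^{-58})=O(N^{-40})$.

Adding these, we get $\dot F=-D_j\sigma_\nu^2(\dot H+\omega\dot\gamma_{a+1})+O(D_jN^{-18})$, which proves (7). □

We can now prove the main result of this section.

**Theorem 4.3.** *If level $j$ is concentrated at $\nu$, then $o_\nu^2\ge\frac12$. In particular, $o_{\rm root}^2\ge\frac12$ at every almost stationary point.*

**Proof.** We use induction on $j$. At level 0 we have $o_\nu=\sigma_\nu+\tilde z_\nu$, and the assertion is clear.

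Let $j\ge1$. The registers $y^a$ and $y^{a+1}$ are distinct. Apply (7), first moving $y^a$ towards $p_a$ and then moving $y^{a+1}$ towards $p_{a+1}$. In both cases all terms on the left are nonnegative, and (3) gives

$$(\chi_a^2+g^2/N)\,\beta_a(1-\beta_a)+g^2N^{-3}\beta_{a+1}(1-\beta_a)=O(N^{-17}),\tag{9}$$

$$(\chi_{a+1}^2+g^2/N)\,\beta_{a+1}(1-\beta_{a+1})+\omega N^{-2}(1-\beta_{a+1})=O(N^{-17}).\tag{10}$$

For $a=0$, relation (9) is trivial because $\beta_0=1$. We write $\approx$ for equality up to $O(N^{-10})$, and define $\zeta\in\{0,1\}$ in three cases.

If $t-a<\frac13$, then $\chi_a=1$ and $\chi_{a+1}=0$ near $t$. By (9), $\beta_a\approx\zeta$ for some $\zeta\in\{0,1\}$.

If $t-a>\frac23$, then in the same way (10) gives $\beta_{a+1}\approx\zeta$.

In the remaining case $g=1$, so each of $\beta_a$ and $\beta_{a+1}$ is $\approx0$ or $\approx1$. If $\beta_{a+1}\approx1$, then (9) gives $\beta_a\approx1$. Conversely, suppose that $\beta_a\approx1$. By Proposition 4.2(i) and $N_{j-1}\le N/2$, level $j-1$ is concentrated at $\nu a$. The induction hypothesis gives $o_{\nu a}^2\ge\frac12$, so $\omega\ge N^{-3}$, and (10) gives $\beta_{a+1}\approx1$. Hence $\beta_a\approx\beta_{a+1}\approx\zeta$.

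Now

$$
\begin{aligned}
N\partial_tH={}&-\tfrac12+\chi_a^2\beta_a+(1+\eta)\chi_{a+1}^2\beta_{a+1}+(N+t)(\chi_{a+1}^2)'\big[(1+\eta)\beta_{a+1}-\beta_a\big]\\
&+\kappa(g^2)'\big[(1+\tfrac\theta2)\beta_a+\gamma_a\beta_{a+1}\big].
\end{aligned}
$$

In all three cases, (2) and $0\le\eta\le\kappa/N$ imply

$$\big|N\partial_tH+\tfrac12-\zeta\big|\le\tfrac14 .$$

If $\zeta=0$, then $t>0$, because $\beta_0=1$. The direction $\dot t=-N$ is then admissible and gives $\dot H\ge\frac14$, contradicting (7). Hence $\zeta=1$. If $t<N$, the direction $\dot t=N$ gives the same contradiction.

Therefore $t=N$ and $\beta_N\approx1$. By Propositions 3.1(ii) and 4.1(i), $o_\nu\approx\sqrt2\,\sigma_\nu$. The last assertion follows because level $k$ is always concentrated at the root. □

## 5. Critical points of an equivalent minimax problem

The function $F$ is cubic. We now obtain its dependence on $v$ from Lagrange multipliers. Let $v_{ji}$ be the $4d+2$ real coordinates of $v_j$. By (4),

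$$F(v,w)=q_0(w)+\sum_{j\ge1}\sum_iv_{ji}\,q_{ji}(w),$$

where $q_0$ is a quadratic polynomial with Hessian of norm $O(1)$. Each $q_{ji}$ is the sum of a quadratic form in $w^{(j)}$ and a quadratic form in $w^{(j-1)}$.

Different levels are coupled in $q_0$ only through the terms $(w_{\nu,0}-s_j\sigma_\nu)^2$. By Proposition 3.1(iii),

$$s_j\|\sigma^{(j)}\|\le\frac{S_j}{S_{j+1}}\|w^{(j+1)}\|\qquad(j<k).\tag{11}$$

Choose $C_1\ge1$, depending only on $\ell$, such that $|q_{ji}|\le C_1(\|w^{(j)}\|^2+\|w^{(j-1)}\|^2)$. Define the positive semidefinite forms

$$q_{ji}^\pm:=\tfrac12\big[C_1(\|w^{(j)}\|^2+\|w^{(j-1)}\|^2)\pm q_{ji}\big].$$

The variables of the minimax problem are $x=(V,\xi,w)$, where $V_j=S_jv_j$ is now unrestricted and the $\xi_{ji}^\pm$ are real. The letter $Y$ ranges over the $2d+1$ complex coordinates of $V_j$. Let

$$f_0:=q_0(w)+\sum_{j,i,\pm}\big[(2S_j\pm V_{ji})\xi_{ji}^\pm-2q_{ji}^\pm(w)\big]+2C_1\sum_{j,Y}(S_j^2-|Y|^2).$$

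The *constraints of level $j$* are the convex quadratics

$$\|w^{(j)}\|^2-S_j^2,\qquad q_{ji}^\pm-S_j\xi_{ji}^\pm,\qquad(\xi_{ji}^\pm)^2-9C_1^2S_j^2,\qquad|Y|^2-S_j^2,\qquad S_j\big(\tfrac{\sqrt3}2S_j-\operatorname{Re}Y\big).$$

Level 0 has only the first one. Denote the constraints by $c_\alpha$, and put

$$\phi:=\max\{f_0,\ f_0+Wc_1,\ f_0+Wc_2,\dots\}.\tag{12}$$

This is a maximum of $k(80\ell+11)+2\le81k\ell$ quadratics. If $v$ lies on the arcs, $\|w^{(j)}\|\le S_j$ and $\xi^\pm_{ji}=q^\pm_{ji}/S_j$, then all $c_\alpha\le0$ and $\phi(x)=F(v,w)$.

**Proposition 5.1.** *Let $W=C_2k^2$ and $\varepsilon_0=1/(C_2k)$, where $C_2$ is large enough in terms of $\ell$. Then:*

(i) *the functions in (12) have Hessians of norm $O(k^2)$, $\phi(x)\to\infty$ as $\|x\|\to\infty$, and $\phi(x)\le0$ implies $\|x\|=O(\sqrt k\,S_k)$;*

(ii) *if $x$ is $\varepsilon_0$-critical for $\phi$, then $(v,w)$ is almost stationary and $\phi(x)=F(v,w)$.*

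**Proof.** Let $\hat c:=\max\{0,c_1,c_2,\dots\}$. The constraints show that $\|x\|^2$, and hence $|f_0|$, is $O(k(S_k^2+\hat c))$. Therefore $\phi\ge\frac12W\hat c-O(kS_k^2)$. This proves (i), the bound on the Hessians being immediate.

Let $G=\nabla f_0+\sum_\alpha\lambda_\alpha\nabla c_\alpha\in\partial\phi(x)$ satisfy $\|G\|\le\varepsilon_0$. Here $\lambda_\alpha\ge0$, and $\lambda_\alpha=0$ unless $c_\alpha=\hat c$.

Suppose first that $\hat c>0$. Then $\sum_\alpha\lambda_\alpha=W$, so the multipliers of some level $j$ sum to at least $W/(k+1)$. Let $\bar x$ be the point with $w=0$, $\xi_{ji}^\pm=S_j$ and $Y=0.9S_j$ on every level $j$. At $\bar x$, each constraint of a level $i$ is at most $-S_i^2/30$.

Let $p$ equal $x-\bar x$ on the levels $i\le j$ and vanish on the others, and put $\rho^2:=S_j^2+\hat c$. On each level $i\le j$ the variables have norm $O(\rho)$. By (11), we also have $s_j\|\sigma^{(j)}\|\le\rho$. Hence

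$$\|p\|=O(k\rho),\qquad|\langle\nabla f_0,p\rangle|=O(k\rho^2).$$

By convexity, a constraint of level $i\le j$ with $\lambda_\alpha>0$ satisfies $\langle\nabla c_\alpha,p\rangle\ge\hat c+S_i^2/30$. A constraint of a higher level depends on the moving variables at most through a positive semidefinite form in $w^{(j)}$, so it satisfies $\langle\nabla c_\alpha,p\rangle\ge0$. Thus

$$\langle G,p\rangle\ge\frac{W\rho^2}{30(k+1)}-O(k\rho^2)>\|p\|,$$

which is a contradiction. So all $c_\alpha\le0$.

Let $\lambda^\pm_{ji}$ be the multiplier of $q^\pm_{ji}-S_j\xi^\pm_{ji}$, and let $\lambda'$ be that of the bound on $(\xi_{ji}^\pm)^2$. The corresponding component of $G$ is

$$S_j(2\pm v_{ji}-\lambda_{ji}^\pm)+2\lambda'\xi_{ji}^\pm .$$

Since $\xi_{ji}^\pm\ge0$ and $|v_{ji}|\le1$, we get $\lambda_{ji}^\pm>0$. Hence $\xi_{ji}^\pm=q_{ji}^\pm/S_j\le2C_1S_j$. It follows that $\lambda'=0$ and

$$|\lambda_{ji}^\pm-2\mp v_{ji}|\le\varepsilon_0/S_j .$$

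As $\|\nabla q_{ji}^\pm\|=O(S_j)$, the $w$-component of $G$ now gives condition (a) with $\|h\|=O(k\varepsilon_0)\le1$.

We have $\xi_{ji}^+-\xi_{ji}^-=q_{ji}/S_j$. So the component of $G$ belonging to $Y$ is

$$S_j^{-1}\nabla_{Y/S_j}F+(2\lambda''-4C_1)Y-\lambda'''S_j,$$

where $\lambda''$ and $\lambda'''$ are the multipliers of the two constraints on $Y$. If $|Y|<S_j$, then $\lambda''=0$, and the real part of this component is at most $(2-2\sqrt3)C_1S_j<-1$. This is impossible, so $v$ lies on the arcs.

An admissible direction is orthogonal to $Y$, and its real part is nonnegative when $\lambda'''>0$. This gives condition (b). □

## 6. The lower bound

It remains to choose the secrets, the vectors and the embeddings against a given method.

**Proposition 6.1.** *Let $Z$ be a subspace of the space of $\Phi$ with $\dim Z\le N^{\ell+1}$, and let $a\ge1$. Then $p_a$ and the vectors of index $a$ can be chosen so that these vectors are orthogonal to $Z$.*

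**Proof.** Take $p$ and $p'$ independent and uniform on $\mathbb A^d$. Let $\bar u(p)$ be one of the at most three model vectors of index $a$, and let $\Sigma$ be its second moment matrix. Since $\cos^{2N^2}\vartheta\le e^{-N^2\vartheta^2}$ for $|\vartheta|\le\pi/3$,

$$\|\Sigma\|^2\le\operatorname{tr}\Sigma^2=\mathbb E\langle\bar u(p),\bar u(p')\rangle^2=O(1)\,\mathbb E\,b(p,p')^2=O(N^{-d}).$$

The projection of $\bar u(p)$ on $Z$ therefore has mean square $O(N^{\ell+1-2\ell})=O(N^{-99})$. For some $p$, all the projections have norm at most $N^{-35}$. Subtract them from the model vectors. □

**Proposition 6.2.** *Let $T:=N_1\cdots N_k$. For every method there is a problem (12), of dimension $O(kD^{10})$, with $-10D\le\min\phi\le\phi(x_0)\le0$, on which none of $x_0,\dots,x_T$ is within distance 1 of an $\varepsilon_0$-critical point.*

**Proof.** The space of $\Phi$ has dimension $O(D^9)$, and each level has at most $T\le D$ nodes. Thus $O(D^{10})$ dimensions on each level leave room for all the choices below.

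Write $F$ as $\sum_j\|w^{(j)}\|^2$ plus *terms*. These are the expressions $s_j^2Q(v_j,z_\nu,\sigma_\nu)-\|w_\nu\|^2$ and the individual summands of $-D_jR_\nu$. The functions in (12) depend affinely on the coefficients of the terms. For a node other than the root, the first expression is a quadratic form in $(z_\nu,\sigma_\nu)$. Each summand is a quadratic form in one product $\langle u,z_\nu\rangle$. A term has no effect on the answer at a point where these linear functions vanish.

To *open* a node means to choose its embedding, orthogonal to the earlier embeddings and to all points received so far, and to take its vectors of index 0 equal to their models.

We first open the root, and take $v$ on the arcs with $t=0$ on every level. As $g(0)=0$, a change of $O(N_k^{-40})$ in the first entry of the root's vector $u_0^+$ ensures that $\langle u_0^+,\Phi(v_k)\rangle=0$. Define $x_0$ by this $v$, by $z_{\rm root}=\Phi(v_k)$, by setting the rest of $w$ to zero, and by $\xi_{ji}^\pm=q^\pm_{ji}/S_j$. All vectors and embeddings chosen later will be orthogonal to $x_0$. So $x_0$ is already determined, its residuals vanish, and $\phi(x_0)\le0$.

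We regard $x_0$ as received but not yet answered, and apply the following procedure to the root.

> **Procedure for an open node $\nu$.**
>
> *Level 0.* Answer the last point received, using only the terms whose data are all fixed. Then receive the next point.
>
> *Level $j\ge1$.* For $a=1,\dots,N$, do the following. Open the child $\nu(a-1)$ and apply the procedure to it. Then use Proposition 6.1 to fix $p_a$ and the vectors of index $a$, with $Z$ spanned by the values of $z_\nu$ at all points received so far.

Proposition 6.1 applies because $\dim Z\le N_1\cdots N_j+1\le D_j\le N^{\ell+1}$.

We check that every answer agrees with the completed problem. Consider a term omitted when $x$ is answered.

- A term of $R_\nu$ for which the embedding or the vector $u$ is chosen later has $\langle u,z_\nu\rangle=0$ at $x$.
- If a node $\nu a$ is opened later, then $z_{\nu a}=0$ at $x$. Also $\sigma_{\nu a}=0$ at $x$, because either $\nu$ is opened later too, or $a\ge1$ and $u_a^+$ is chosen later.
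- The only remaining possibility is the term $\gamma_\nu o_\nu^2$ of a node whose vector $u_N$ is fixed while the next secret of its parent is not. This occurs only for the current node of level 0. That node was opened after $x$ was received, so $o_\nu=0$ at $x$.

The tree has $T$ nodes of level 0, so the points received are $x_0,\dots,x_T$. The root's vector $u_N$ is chosen last, and $o_{\rm root}=0$ at all these points.

By Proposition 5.1 and Theorem 4.3, $|o_{\rm root}|\ge\frac12$ at every $\varepsilon_0$-critical point. Since $\|u_N\|=O(1)$, the distance between such a point and any of $x_0,\dots,x_T$ is at least a constant multiple of $s_k$, which exceeds 1. A minimizer of $\phi$ is $\varepsilon_0$-critical, so Proposition 4.1 gives $\min\phi\ge-10D$. □

**Theorem 6.3.** *There are absolute constants $c,C>0$ with the following properties, where $K=L\Delta/\varepsilon^2$.*

(i) *If $m\ge C$ and $K\ge1$, every deterministic method has cost at least $c^mK^{1-e^{-cm}}$ on some problem with $m$ functions satisfying Assumption 1.*

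(ii) *If $K\ge C$ and $m\ge C\log\log K$, the same holds with the bound $K/(\log K)^C$.*

(iii) *For every $\delta\in(0,\frac12)$ there is $m\le C\delta^{-2}\log(1/\delta)$ such that, for all sufficiently small $\varepsilon$, every deterministic method has cost at least $\varepsilon^{-2+\delta}$ on some normalized problem with $m$ functions.*

*In each case the dimension of the problem is polynomial in $K$, respectively in $1/\varepsilon$.*

**Proof.** Since $D_{j-1}\le D_j^{1-1/\ell}$, we have

$$T=\Big(\frac\kappa{16}\Big)^k\frac D{D_0}\ge\Big(\frac\kappa{16}\Big)^kD^{\,1-(1-1/\ell)^k}.\tag{13}$$

If $k$ levels would give $D_0<D_*$, use instead the largest number of levels for which the lowest scale is at least $D_*$. That scale is then $O(1)$, so (13) persists up to a constant factor. If not even one level is possible, then $D=O(1)$, and we use the fact that the cost is at least 1. Functions may be repeated to reach a prescribed $m$.

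The problem of Proposition 6.2 satisfies Assumption 1 with $\Delta_0=10D$ and some $L_0=O(k^2)$, $L_0\ge1$. Multiplying the variables and the functions by positive constants preserves the ratio $L\Delta/\varepsilon^2$ and the notion of a nearly critical point. We may therefore choose $D$ by

$$K=10L_0D/\varepsilon_0^2=O(k^4D).$$

Take $\ell=100$. Then (13) gives (i) with $k=\lfloor m/8100\rfloor$, and it gives (ii) with $k=\lceil100\log\log K\rceil$.

For (iii), take $\ell=\lceil100/\delta\rceil$ and $k=\lceil\ell\log\ell\rceil$. Constants may now depend on $\delta$. At the origin, the functions in (12) have values $O(S_k^2)$ and gradients $O(S_k)$. Their level set $\mathscr E$ lies in a ball of radius $O(S_k)$, and $S_k\le D^{1/2+22/\ell}$.

Hence, for large constants $B,B'$ and $\rho:=BD^{1/2+22/\ell}$, the functions $f_i(\rho x)/(B'\rho^2)$ form a normalized problem. Choose $D$ so that $B'\rho\,\varepsilon=\varepsilon_0$. By Proposition 6.2 and (13), the cost is at least a constant times

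$$\varepsilon^{-2(1-1/\ell)/(1+44/\ell)}\ge\varepsilon^{-2+90/\ell}.$$

This proves (iii). □

The theorem limits what any smooth reformulation can achieve.

**Corollary 6.4.** *For every $\delta>0$ there is $m$ with the following property. Suppose that a deterministic rule associates with each normalized problem and each $\varepsilon$ a function $P$, of any number of variables, and a starting point. Suppose that the Lipschitz constants of $\nabla P$ and $\nabla^2P$ and the initial gap of $P$ are at most a constant $B$, independent of the problem and of $\varepsilon$. Suppose also that $q(\varepsilon)$ queries suffice for each of these tasks:*

- *computing the starting point;*
- *evaluating $P$ and $\nabla P$ at a point;*
- *converting a point with $\|\nabla P\|\le\varepsilon/B$ into a nearly $\varepsilon$-critical point of $\phi$.*

*Then $q(\varepsilon)\ge\varepsilon^{-1/4+\delta}$ for all sufficiently small $\varepsilon$.*

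**Proof.** We may assume $\delta<1$. The deterministic method of [4] finds a point with $\|\nabla P\|\le\varepsilon/B$ in $O(\varepsilon^{-7/4}\log(1/\varepsilon))$ evaluations of $P$ and $\nabla P$, with a constant depending only on $B$. Compare this with Theorem 6.3(iii), applied with $\delta/2$. □

The corollary does not exclude reformulations that are only once continuously differentiable, such as that of [1].

## 7. An algorithm for regular problems

We now show that the lower bound requires Assumption 2 to degenerate as $\varepsilon\to0$. The method combines standard devices: a regularized model on a Krylov space, the use of negative curvature as in [4], and the second order correction of [17]. Strict complementarity is not needed.

**Theorem 7.1.** *For normalized problems satisfying Assumption 2, there is a deterministic method of cost $O(\varepsilon^{-7/4}\log(1/\varepsilon))$ as $\varepsilon\to0$. The constant depends only on $m$ and $\tilde\mu$.*

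**Proof.** Constants now depend on $m$ and $\tilde\mu$. Put $\alpha:=\varepsilon^{1/2}$ and $\rho:=c\alpha$, with $c$ small. Let $x\in\mathscr E$ be the current point and let $I$ be as in Assumption 2. Indices outside $I$ remain inactive under steps of length $O(\rho)$. Write $\nabla f$ for the matrix with columns $\nabla f_i(x)$, $i\in I$.

Let $\lambda$ be a probability vector on $I$ minimizing $\|\nabla f\,\lambda\|$. If this norm is at least $\rho$, a step of length $\rho$ along $-\nabla f\,\lambda$ lowers $\phi$ by at least $\rho^2/2$.

Otherwise, put

$$A:=\sum_i\lambda_i\nabla^2f_i,\qquad l(s):=\max_{i\in I}\big[f_i(x)+\langle\nabla f_i(x),s\rangle\big].$$

For $\|s\|\le\rho$, let $(\tilde s,z)$ be the least norm solution of

$$\langle\nabla f_i(x),\tilde s\rangle-z=-\tfrac12\langle s,\nabla^2f_i\,s\rangle,\qquad i\in I .$$

It has norm $O(\rho^2)$. Averaging these equations with the weights $\lambda_i$ gives $z=\frac12\langle s,As\rangle+O(\rho^3)$. Hence

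$$\phi(x+s+\tilde s)=l(s)+\tfrac12\langle s,As\rangle+O(\rho^3).\tag{14}$$

Let $\mathscr K_j$ be the span of the columns of $\nabla f,A\nabla f,\dots,A^j\nabla f$. Compute $\mathscr K_q$ and the action of $A$ on it, for a suitable $q=O(\alpha^{-1/2}\log(1/\varepsilon))$. This takes $O(q)$ queries. Let $A'$ be the compression of $A$ to $\mathscr K':=\mathscr K_q\cap\mathscr K_0^\perp$.

If $A'$ has an eigenvalue at most $-\alpha$, let $s$ be a corresponding eigenvector of length $\rho$. Otherwise let $s$ minimize

$$l(s)+\tfrac12\langle s,As\rangle+\alpha\|s\|^2\qquad\text{over }s\in\mathscr K_q,\ \|s\|\le\rho .$$

If $\|s\|=\rho$, then in both cases (14) shows that the step $s+\tilde s$ lowers $\phi$ by at least $\alpha\rho^2/4$. Since the initial gap is at most 2, descent steps occur $O(\varepsilon^{-3/2})$ times.

If $\|s\|<\rho$, we stop and return $x+s$. There is then a probability vector $\lambda^+$, supported on the indices attaining $l(s)$, such that

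$$\nabla f\,\lambda^++(A+2\alpha)s\perp\mathscr K_q .$$

Write $s=s_0+s'$ with $s_0\in\mathscr K_0$ and $s'\in\mathscr K'$. Then $(A'+2\alpha)s'$ lies in $\mathscr K_1$ and has norm at most $\rho$. The spectrum of $A'+2\alpha$ lies in $[\alpha,3]$. On this interval, Chebyshev approximation gives a polynomial of degree $q-2$ within $\varepsilon$ of $1/t$. So $s$ is within $\varepsilon\rho$ of $\mathscr K_{q-1}$, and therefore

$$\|\nabla f\,\lambda^++As\|=O(\alpha\rho).$$

In particular $\|\nabla f(\lambda^+-\lambda)\|=O(\rho)$, and Assumption 2 gives $\|\lambda^+-\lambda\|=O(\rho)$.

By Assumption 2 and the implicit function theorem, there are $\hat x=x+s+O(\rho^2)$ and $\hat z$ such that

$$f_i(\hat x)=f_i(x)+\langle\nabla f_i(x),s\rangle+\hat z,\qquad i\in I .$$

The support of $\lambda^+$ is thus active at $\hat x$, and

$$\sum_i\lambda_i^+\nabla f_i(\hat x)=\nabla f\,\lambda^++As+O(\rho^2)=O(c\,\varepsilon).$$

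For small $c$, the point $x+s$ is nearly $\varepsilon$-critical. The total cost is $O(q\,\varepsilon^{-3/2})$. □

## 8. Conclusions

For deterministic methods that use values, gradients and Hessian–vector products in high dimension, the finite minimax problem is strictly harder than the minimization of a function with Lipschitz Hessian. A fixed number of quadratics already brings the exponent arbitrarily close to that of the linearization method. For normalized problems, a uniform form of the independence assumption of [1] removes this obstruction, so that assumption affects the cost of the problem as well as the construction of a penalty function.

The values of $m$ in our proof are large, and we do not know the least $m$ for which the exponent exceeds $7/4$. The lower bound does not cover randomized methods, nor methods that receive entire Hessian matrices. It is also open whether some fixed $m$ gives the exponent 2 exactly.
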